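# A RIGIDITY THEOREM FOR MINIMIZING THREE-PHASE CONES IN $R^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularity of least-area partitions is governed by minimizing cones. For three phases with equal tensions, that is, for area-minimizing hypersurfaces modulo 3, Taylor classified these cones in $R^3$ in 1973. We classify them in $R^4$: each one is a hyperplane or consists of three half-hyperplanes meeting at the angle $2\pi/3$. Hence triple junctions are the only interior singularities in ambient dimension four, and in dimension $n\ge5$ the other interior singularities form a set of dimension at most $n-5$. The classification also holds for stable cones in $R^4$ of density at most $5/2$ whose only singularities away from the vertex are smooth triple junctions.

**Key words.** partition problem, triple junction, minimizing cone, currents modulo 3, second variation

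**AMS subject classifications.** 49Q05, 49Q20, 53A10

## 1. Introduction.

A three-phase partition of a domain $\Omega\subset R^n$ is a decomposition into three sets $E_1,E_2,E_3$ of locally finite perimeter. It is called *minimizing* if it solves the following problem for every open set $U\Subset\Omega$.

$$
(P)\qquad
\begin{array}{ll}
\text{Minimize} & \displaystyle \frac12\sum_{i=1}^3 \mathrm{Per}(F_i;U)\\[2mm]
\text{subject to} & (F_1,F_2,F_3)\text{ is a partition of }\Omega,\quad F_i\triangle E_i\Subset U .
\end{array}
$$

In the plane, the stability of triple junctions was studied by Sternberg and Ziemer [19] and by Ikota and Yanagida [8]. Kawasaki [9] treated the planar problem as that of a shortest tripod joining three convex sets, and proved a duality theorem for such tripods in $R^n$. At a non-degenerate minimum, his dual problem is solved by a regular triangular cylinder.

The same cylinder appears in $(P)$, where the interfaces are hypersurfaces. Let $Y\subset R^2$ be the union of three half-lines meeting at the angle $2\pi/3$. The normals of the cylinder give a paired calibration of $Y\times R^{n-2}$ in the sense of Lawlor and Morgan [12], so this cone is minimizing. It is natural to ask whether three phases can meet in any other way.

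Taylor [20] proved that they cannot when $n=3$. Together with the work of Simon [17] and Naber and Valtorta [14], her result shows that the singular points other than triple junctions have locally finite $(n-4)$-dimensional measure; see [7, Theorem 1.6] and Theorem 2.1 below. In $R^4$ this leaves the possibility of isolated singularities.

The main purpose of this paper is to exclude them. We prove that every minimizing three-phase cone in $R^4$ is a hyperplane or a copy of $Y\times R^2$ (Theorem 5.2), and so lower the dimension bound to $n-5$ (Theorem 5.3). No symmetry, topological type or calibration is assumed.

For two phases the corresponding theorem is due to Almgren [2], and Simons [18] extended it to $n\le7$. Chodosh, Edelen and Li [4] proved the analogue of Almgren's theorem for capillary cones. Valfells [22] classified the piecewise linear soap-film cones in $R^4$.

Both classical arguments meet an obstacle at a triple junction. Simons' test function, the length of the second fundamental form, violates the linear relation between the normal velocities of the three sheets. Almgren's argument uses the Hopf differential, but conformal parametrizations of the three sheets need not agree on the junction. For this reason the rigidity theorems of Matinpour [13] assume matching parametrizations or a sign condition.

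We use instead the coordinates of tangent vector fields as test functions, an idea known for smooth minimal surfaces from Ros [15] and Savo [16]. The new step is to apply it twice. The first application strengthens the stability inequality, and the second is made in the strengthened inequality. This shows that a curved stable cone has density greater than 3, which a comparison argument rules out for minimizers.

Section 2 recalls the known regularity theory. Section 3 sets up the second variation. In Section 4 we prove the density bound for stable cones, and in Section 5 the rigidity theorem and its consequences. Section 6 deals with unequal tensions.

Throughout, $\mathcal H^k$ is Hausdorff measure and $b_k$ is the $k$-th real Betti number. A cone in $R^n$ is called *flat* if it is a hyperplane or a rotated copy of $Y\times R^{n-2}$. For a three-dimensional cone $C\subset R^4$ we write $\Sigma:=C\cap S^3$ and $|\Sigma|:=\mathcal H^2(\Sigma)$. The density of $C$ is $|\Sigma|/4\pi$.

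## 2. Preliminaries.

A three-phase partition is a function with values in $Z/3Z$. Its boundary is an $(n-1)$-current modulo 3 whose mass is the area of the interface. Conversely, every $(n-1)$-cycle modulo 3 of locally finite mass arises locally in this way. So minimizing partitions and area-minimizing hypersurfaces modulo 3 are locally the same objects, and they have the same cones. We call these *minimizing three-phase cones*, and identify each with its interface, which is assumed non-empty.

Let $M$ be the support of an area-minimizing hypersurface modulo 3, without boundary modulo 3, in an open subset of a smooth Riemannian $n$-manifold. We call a point of $M$ *ordinary* if near it $M$ is either a smooth hypersurface or the union of three smooth hypersurfaces meeting at the angle $2\pi/3$ along a common smooth boundary. Let $S(M)$ be the set of the remaining points. It is relatively closed.

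**Theorem 2.1.** ([20], [17], [14]; see [7, Theorems 1.4 and 1.6, and Section 3]) *A point of $M$ at which some tangent cone is flat is ordinary. The set $S(M)$ is empty for $n\le3$, and has locally finite $\mathcal H^{n-4}$ measure for $n\ge4$.*

**Theorem 2.2.** ([1], [17]; see [5, Section 4.2]) *Suppose that a sequence of integral varifolds in the unit ball, with mean curvatures tending uniformly to zero, converges to a flat cone of multiplicity one. Then in a smaller ball their supports are eventually $C^{1,\alpha}$ perturbations of that cone.*

In both theorems, the passage from $C^{1,\alpha}$ to smooth minimal junctions is provided by [10], [11].

## 3. The second variation of a cone.

**Definition 3.1.** *A cone $C\subset R^4$ is a **junction cone** if $\Sigma$ is compact and non-empty, and near each of its points is either*

- *a smooth embedded minimal surface of $S^3$, or*
- *the union of three minimal surfaces (sheets) which are smooth up to a common boundary curve, meet there at the angle $2\pi/3$, and are otherwise disjoint.*

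The points of the second kind form a finite, possibly empty, union $\Gamma$ of disjoint closed curves. Cutting $\Sigma$ along $\Gamma$ gives finitely many compact connected surfaces with smooth boundary, the *faces*. Functions and tangent fields on $\Sigma$ are taken to be smooth on each face up to its boundary. They need not be continuous across $\Gamma$, and their three boundary values are indexed by $i=1,2,3$.

Let $T$ be a unit tangent of $\Gamma$ and $k$ its curvature vector in $S^3$. Let $\tau_i$ be the outward conormal of the $i$-th sheet, so that $\kappa_i:=-k\cdot\tau_i$ is the geodesic curvature of its boundary. We choose the unit normal $\nu$ of $\Sigma$ in $S^3$ so that $\nu_i=J\tau_i$, where $J$ is a rotation by a right angle in the normal plane of $\Gamma$. Then

$$
\sum_i\tau_i=0,\qquad \sum_i\nu_i=0,\qquad \sum_i\kappa_i=0. \tag{3.1}
$$

Such a choice of $\nu$ is locally unique up to a common sign. If $C$ is the interface of a three-phase partition, it can be made globally: let $\nu$ point from $E_1$ to $E_2$, from $E_2$ to $E_3$, and from $E_3$ to $E_1$. In general, test functions and tangent fields are understood to change sign together with $\nu$. All quadratic expressions in them are then globally defined.

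We write $x$ for the position vector, $D$ for differentiation in $R^4$, and $\nabla$ for the connection of a face. The shape operator $A:=D\nu$ is symmetric and trace-free. With $K$ the Gauss curvature, we have

$$
A^2=\tfrac12|A|^2\,\mathrm{Id},\qquad K=1-\tfrac12|A|^2,\qquad \Delta\nu=-|A|^2\nu. \tag{3.2}
$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Sigma)$.

A real or vector-valued function $\varphi$ is *admissible* if $\varphi_1+\varphi_2+\varphi_3=0$ on $\Gamma$. A tangent field $V$ is *matched* if $V_i\cdot\tau_i$ is independent of $i$. Up to a factor, (3.1) is the only linear relation among the $\tau_i$. Hence a tangent field $Z$, viewed as an $R^4$-valued function, is admissible if and only if

$$
Z\text{ is matched}\qquad\text{and}\qquad\sum_i Z_i\cdot T=0. \tag{3.3}
$$

If $\varphi$ is admissible and $V$ is matched, the boundary terms in the divergence theorem cancel, so that

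$$
\langle\varphi,\operatorname{div}V\rangle=-\langle\nabla\varphi,V\rangle. \tag{3.4}
$$

Define

$$
Q(\varphi,\psi):=\int_\Sigma\left(\nabla\varphi\cdot\nabla\psi-|A|^2\varphi\psi\right)+\int_\Gamma\sum_i\kappa_i\varphi_i\psi_i,\qquad Q(\varphi):=Q(\varphi,\varphi).
$$

For vector-valued functions, $Q$ is summed over the Cartesian coordinates.

We say that $C$ is *stable* if the second derivative of area under $\mathrm{id}+sW$ is non-negative at $s=0$ for every Lipschitz field $W$ which has compact support in $R^4\setminus\{0\}$ and is smooth on the cone over each face. The second variation formula at a triple junction is known (see, e.g., Wang [23]). We include the computation to fix the signs.

**Lemma 3.2.** *If $C$ is a stable junction cone, then every admissible $\varphi$ satisfies*

$$
Q(\varphi)+\tfrac14\|\varphi\|^2\ge0. \tag{3.5}
$$

*Proof.* It suffices to treat real $\varphi$. Put $f(rx):=\eta(r)\varphi(x)$ with $\eta\in C_c^\infty(0,\infty)$. By admissibility, there is a unique field $W$ normal to the cone over $\Gamma$ such that $W\cdot\nu_i=f_i$ for all $i$. Write $W=f_i\nu_i+u_i\tau_i$. Extend it over $C$ as $W=f\nu+U$ with $U$ tangent, and then to a Lipschitz field on $R^4$.

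Let $B$ be the shape operator of $C$, so that $|B|=|A|/r$. In a tangent orthonormal frame, the second derivative of the area element is

$$
\sum_a(\nu\cdot D_aW)^2+(\operatorname{div}W)^2-\sum_{a,b}(e_a\cdot D_bW)(e_b\cdot D_aW).
$$

By minimality and the Gauss and Codazzi equations, this equals

$$
|\nabla f|^2-|B|^2f^2+\operatorname{div}\left(U\operatorname{div}U-\nabla_UU-2fBU\right),
$$

where the operators are those of $C$. On $\Gamma$ we have $A\tau_i\cdot\tau_i=-AT\cdot T=k\cdot\nu_i$. Hence $r$ times the outward flux density of the last term on the $i$-th sheet is

$$
\kappa_iu_i^2-2f_iu_i\,k\cdot\nu_i=\kappa_if_i^2-\kappa_i|W|^2-2u_i\,k\cdot W .
$$

The last two terms sum to zero over $i$ by (3.1). So the second variation is

$$
\|\varphi\|^2\int_0^\infty r^2\eta'^2\,dr+Q(\varphi)\int_0^\infty\eta^2\,dr .
$$

The infimum of $\int r^2\eta'^2\big/\int\eta^2$ is the Hardy constant $1/4$, and (3.5) follows. □

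**Lemma 3.3.** *Let $C$ be a junction cone. For each $e\in R^4$ the function $\nu\cdot e$ is admissible, and $Q(\nu\cdot e,\varphi)=0$ for every admissible $\varphi$. If $C$ is not flat, then $A\not\equiv0$, and the functions $\nu\cdot e$ form a four-dimensional space.*

*Proof.* Admissibility follows from (3.1). On $\Gamma$,

$$
D_{\tau_i}\nu_i+\kappa_i\nu_i=(D_T\nu_i\cdot\tau_i)T+(k\cdot\nu_i)\tau_i-(k\cdot\tau_i)\nu_i=(D_T\nu_i\cdot\tau_i)T-Jk .
$$

This is independent of $i$, because the frames $(\tau_i,\nu_i)$ differ by constant rotations. Green's formula and (3.2) now give $Q(\nu\cdot e,\varphi)=0$.

Suppose that $\nu\cdot e\equiv0$ for some $e\ne0$. Then $Ae^\top=0$, where $e^\top$ is the tangential part of $e$. Where $A\ne0$, it is invertible by (3.2), so $e^\top=0$ and $x=\pm e/|e|$. This cannot hold on an open subset of a face. Hence $A\equiv0$.

It remains to show that $A\equiv0$ implies flatness. In that case each face lies in a great sphere, and each component of $\Gamma$ is a great circle. Two great circles in one great sphere intersect, so each face is a great sphere or a hemisphere. Thus each component of $\Sigma$ is a great sphere or a union of three hemispheres with a common boundary. Any two closed great hemispheres intersect, since they contain closed halves of one great circle. So $\Sigma$ is connected, and $C$ is flat. □

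Let $\mathcal K$ be the finite-dimensional space of admissible real functions $c$ with $\nabla c=0$ on every face. For a tangent field $Z$ we write $\operatorname{curl}Z=\nabla_1Z_2-\nabla_2Z_1$ in an orthonormal frame; its sign plays no role.

**Lemma 3.4.** *Let $C$ be a junction cone.*

(i) *If a function $\psi$ is orthogonal to $\mathcal K$, there is an admissible tangent field $X$ with $\operatorname{div}X=\psi$ and $\operatorname{curl}X=0$, such that $\|X\|\le\|V\|$ for every matched $V$ with $\operatorname{div}V=\psi$.*

(ii) *If $b_1(\Sigma)>0$, there is a non-zero admissible tangent field $X$ with $\operatorname{div}X=\operatorname{curl}X=0$.*

*Proof.* (i) Minimize $\frac12\|\nabla w\|^2+\langle\psi,w\rangle$ among functions which are $H^1$ on each face and have admissible traces. By Rellich's theorem the functional is coercive modulo $\mathcal K$, so a minimizer $w$ exists.

To see that $w$ is smooth up to $\Gamma$, use coordinates $(s,t)$ on each sheet, where $s$ is a common arc length on $\Gamma$ and $t$ is the distance to $\Gamma$. Translations in $s$ and common cutoffs preserve the constraint. So the method of difference quotients bounds the $s$-derivatives of $\nabla w$, and the equation bounds the remaining derivatives.

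The Euler–Lagrange equations say that $\Delta w=\psi$ and that $X:=\nabla w$ is matched. Differentiating $\sum_iw_i=0$ along $\Gamma$ gives the other half of (3.3). Finally, (3.4) gives $\|X\|^2=-\langle w,\psi\rangle=\langle X,V\rangle$, so $\|X\|\le\|V\|$.

(ii) The set $\Sigma$ is a deformation retract of an open neighborhood. Take a closed 1-form $\alpha$ on this neighborhood with a non-zero period on $\Sigma$. Minimize $\|\alpha+dg\|$ among ordinary (sign-independent) functions $g$ which are $H^1$ on each face and satisfy $g_1=g_2=g_3$ on $\Gamma$.

As in (i), a minimizer exists and is smooth. The form $\beta:=\alpha+dg$ is closed and coclosed on each face, and is non-zero because it has the periods of $\alpha$. On $\Gamma$, $\beta_i(T)$ is independent of $i$ and $\sum_i\beta_i(\tau_i)=0$. Put $X:=\nu\times\beta^\sharp$, with the cross product of $T_xS^3$. The frames $(T,\tau_i,\nu_i)$ all have the same orientation, so $X$ satisfies (3.3). □

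## 4. A density bound for stable cones.

We begin with an identity in which the boundary term of Bochner's formula coincides with that of $Q$.

**Lemma 4.1.** *On a junction cone, let $Z$ be an admissible tangent field and $\varphi$ an admissible real function. Then the $R^4$-valued function $Z+\varphi x$ is admissible, and*

$$
Q(Z+\varphi x)=\|\operatorname{div}Z\|^2+\|\operatorname{curl}Z\|^2+4\langle\varphi,\operatorname{div}Z\rangle+Q(\varphi)+2\|\varphi\|^2. \tag{4.1}
$$

*Proof.* Admissibility holds because $x$ is continuous across $\Gamma$. For a tangent vector $v$,

$$
D_vZ=\nabla_vZ-(Av\cdot Z)\nu-(v\cdot Z)x .
$$

By (3.2), this gives $|DZ|^2-|A|^2|Z|^2=|\nabla Z|^2+K|Z|^2$. On the other hand, Bochner's identity reads

$$
(\operatorname{div}Z)^2+(\operatorname{curl}Z)^2=|\nabla Z|^2+K|Z|^2+\operatorname{div}\left(Z\operatorname{div}Z-\nabla_ZZ\right).
$$

By (3.3) we can write $Z_i=a_iT+b\tau_i$ on $\Gamma$, with $\sum_ia_i=0$. On the $i$-th sheet, $\nabla_TT=-\kappa_i\tau_i$ and $\nabla_T\tau_i=\kappa_iT$. With a prime denoting the derivative along $T$, we get

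$$
(Z\operatorname{div}Z-\nabla_ZZ)\cdot\tau_i=b\,(T\cdot\nabla_TZ)-a_i\,(\tau_i\cdot\nabla_TZ)=ba_i'-a_ib'+\kappa_i|Z_i|^2 .
$$

The first two terms sum to zero over $i$. Therefore

$$
Q(Z)=\|\operatorname{div}Z\|^2+\|\operatorname{curl}Z\|^2 .
$$

Next, $D_v(\varphi x)=(\nabla_v\varphi)x+\varphi v$, so $Q(\varphi x)=Q(\varphi)+2\|\varphi\|^2$. Since $Z\cdot x=0$, (3.4) gives

$$
Q(Z,\varphi x)=\int_\Sigma\left(-Z\cdot\nabla\varphi+\varphi\operatorname{div}Z\right)=2\langle\varphi,\operatorname{div}Z\rangle .
$$

These three formulas yield (4.1). □

The next lemma improves (3.5) for functions which are close to a divergence.

**Lemma 4.2.** *Let $C$ be a stable junction cone. For every admissible real function $\varphi$ and every matched tangent field $V$,*

$$
Q(\varphi)-\tfrac74\|\varphi\|^2+\|V\|^2+4\|\varphi-\operatorname{div}V\|^2\ge0. \tag{4.2}
$$

*Proof.* By (3.4), $\operatorname{div}V$ is orthogonal to $\mathcal K$. Lemma 3.4(i) gives an admissible $X$ with $\operatorname{div}X=\operatorname{div}V$, $\operatorname{curl}X=0$ and $\|X\|\le\|V\|$. Apply (3.5) to $-2X+\varphi x$, whose squared norm is $4\|X\|^2+\|\varphi\|^2$. By (4.1),

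$$
0\le4\|\operatorname{div}V\|^2-8\langle\varphi,\operatorname{div}V\rangle+Q(\varphi)+\tfrac94\|\varphi\|^2+\|X\|^2 .
$$

Completing the square gives (4.2). □

The coordinates $X^a$ of a tangent field with small divergence are themselves close to divergences, because

$$
\operatorname{div}(x^aX)=X^a+x^a\operatorname{div}X\qquad(a=1,\dots,4). \tag{4.3}
$$

If $X$ is matched, then so is $x^aX$, and $\sum_a\|x^aX\|^2=\|X\|^2$. So tangent fields can be used as test functions a second time, now in (4.2).

**Theorem 4.3.** *Let $C$ be a stable junction cone. Then $b_1(\Sigma)=0$, and $Q(\psi)>0$ for every non-zero admissible real function $\psi$ orthogonal to $\mathcal K$.*

*Proof.* Suppose that $b_1(\Sigma)>0$, and take $X$ from Lemma 3.4(ii). Then $Q(X)=0$ by (4.1). Apply (4.2) with $\varphi=X^a$ and $V=x^aX$, and sum over $a$. By (4.3) the result is $-\frac34\|X\|^2\ge0$, a contradiction.

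Suppose next that $\psi$ is admissible and orthogonal to $\mathcal K$, with $\|\psi\|=1$ and $Q(\psi)\le0$. Take $X$ from Lemma 3.4(i), so that $\operatorname{div}X=\psi$ and $\operatorname{curl}X=0$. Put $\rho:=\|X\|^2$.

First apply (4.2) with $\varphi=\psi$ and $V=\frac9{16}X$. This gives

$$
0\le-\frac74+\frac{81}{256}\rho+\frac{49}{64},\qquad\text{that is,}\qquad\rho\ge\frac{28}9. \tag{4.4}
$$

Now put

$$
\Phi:=X+\tfrac16\psi x,\qquad V^a:=\tfrac23x^aX .
$$

By (4.1),

$$
Q(\Phi)=1+\frac23+\frac{Q(\psi)}{36}+\frac1{18}\le\frac{31}{18}.
$$

By (4.3), $\Phi^a-\operatorname{div}V^a=\frac13X^a-\frac12\psi x^a$. Since $X\cdot x=0$, we obtain

$$
\|\Phi\|^2=\rho+\frac1{36},\qquad\sum_a\|V^a\|^2=\frac49\rho,\qquad\sum_a\|\Phi^a-\operatorname{div}V^a\|^2=\frac\rho9+\frac14 .
$$

Apply (4.2) to each pair $(\Phi^a,V^a)$ and sum over $a$:

$$
0\le\frac{31}{18}-\frac74\Big(\rho+\frac1{36}\Big)+\frac49\rho+4\Big(\frac\rho9+\frac14\Big)=\frac{385-124\rho}{144}.
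$$

But (4.4) gives $124\rho\ge3472/9=385+\frac79$. This is a contradiction. □

**Theorem 4.4.** (Density bound) *Let $C$ be a stable junction cone which is not flat. Then $b_2(\Sigma)\ge4$ and $|\Sigma|>10\pi$. If, in addition, $C$ is the interface of a three-phase partition, then $b_2(\Sigma)\ge5$ and $|\Sigma|>12\pi$.*

*Proof.* Orient the faces locally by $\nu$. The three sheets then induce the same orientation on $\Gamma$, so each element of $\mathcal K$ defines a real 2-cycle on $\Sigma$. Since $\Sigma$ is two-dimensional, $\dim\mathcal K\le b_2(\Sigma)$.

Let $\mathcal N$ be a space of admissible functions on which $Q\le0$. By Theorem 4.3, the orthogonal projection from $\mathcal N$ to $\mathcal K$ is injective. Hence

$$
\dim\mathcal N\le b_2(\Sigma). \tag{4.5}
$$

By Lemma 3.3 we may take $\mathcal N=\{\nu\cdot e\mid e\in R^4\}$, so $b_2(\Sigma)\ge4$.

In the three-phase case, each face separates one of the three pairs of phases, and all three types of face meet along $\Gamma$. Assign to the types three unit vectors of $R^2$ with sum zero. This defines an admissible $R^2$-valued function $c$ which is constant on each face. By (3.1) and Lemma 3.3,

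$$
Q(c)=-\int_\Sigma|A|^2<0 .
$$

So $Q$ is negative on one coordinate of $c$. By Lemma 3.3, this coordinate and the functions $\nu\cdot e$ span a five-dimensional space on which $Q\le0$. Thus (4.5) gives $b_2(\Sigma)\ge5$.

Finally, apply the Gauss–Bonnet theorem to each face and add. The boundary terms cancel by (3.1). Since the faces are glued along circles, their Euler characteristics add up to $\chi(\Sigma)$. Using (3.2) and $b_1(\Sigma)=0$, we get

$$
|\Sigma|=2\pi\chi(\Sigma)+\frac12\int_\Sigma|A|^2>2\pi\left(1+b_2(\Sigma)\right).
$$

This proves both area bounds. □

## 5. Rigidity theorem.

A minimizing three-phase cone $C\subset R^4$ is a junction cone. Indeed, $S(C)$ is invariant under dilations and is locally finite by Theorem 2.1, so $S(C)\subset\{0\}$. It is also stable, since $\mathrm{id}+sW$ is a bi-Lipschitz homeomorphism for small $s$. We now bound its area from above.

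**Lemma 5.1.** *A minimizing three-phase cone in $R^4$ satisfies $|\Sigma|<12\pi$.*

*Proof.* Let $d$ be the distance to $\Sigma$ in $S^3$, and put $s_0:=\pi/12$. We first show that

$$
\mathcal H^3(\{d<s\})\le2|\Sigma|s\qquad(0<s\le s_0). \tag{5.1}
$$

A shortest geodesic from $\Sigma$ to a point outside $\Sigma$ cannot start on $\Gamma$. Its initial vector $v$ would satisfy $v\cdot T=0$ and $v\cdot\tau_i\ge0$ for all $i$, which forces $v=0$ by (3.1). So it starts normally from the interior of a face. Along it, the normal exponential map has Jacobian $\cos^2t-\frac12|A|^2\sin^2t$. This lies in $[0,1]$, because no focal point is passed. The area formula gives (5.1).

Define $R(s)>0$ by

$$
R(s)^3:=\frac{\cos(\pi/4)}{\cos(\pi/4-3s)}\quad(0\le s\le s_0),\qquad R(s):=R(s_0)\quad(s\ge s_0).
$$

Let $G:=\{rx\mid x\in S^3,\ 0\le r<R(d(x))\}$. Since $R(0)=1$, we have $\mathcal H^3(C\cap G)=|\Sigma|/3$. One of the phases covers at least a third of $\partial G$. Filling $G$ with this phase gives a competitor, so

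$$
\frac{|\Sigma|}3\le\frac23\,\mathcal H^3(\partial G). \tag{5.2}
$$

The area of the radial graph $\partial G$ is $\int_{S^3}j(d)$, where $j:=R^2\sqrt{R^2+R'^2}$. On $[0,s_0]$ we have $R'/R=-\tan(\pi/4-3s)$. Hence

$$
j(s)=\frac{\cos(\pi/4)}{\cos^2(\pi/4-3s)},\qquad\int_0^{s_0}j(s)\,ds=\frac{\sqrt2}6 .
$$

The function $j$ is continuous and non-increasing, and is constant for $s\ge s_0$.

Suppose that $|\Sigma|\ge12\pi$. Then $\mathcal H^3(S^3)=2\pi^2\le2|\Sigma|s_0$. By (5.1),

$$
\begin{aligned}
\mathcal H^3(\partial G)&=2\pi^2j(s_0)-\int_0^{s_0}j'(s)\,\mathcal H^3(\{d<s\})\,ds\\
&\le2|\Sigma|\Big(s_0j(s_0)-\int_0^{s_0}sj'(s)\,ds\Big)=2|\Sigma|\int_0^{s_0}j(s)\,ds=\frac{\sqrt2}3|\Sigma| .
\end{aligned}
$$

With (5.2) this gives $3\le2\sqrt2$, which is false. □

**Theorem 5.2.** (Rigidity) *Every minimizing three-phase cone in $R^4$, equivalently every area-minimizing hypercone modulo 3 in $R^4$, is a hyperplane or a rotated copy of $Y\times R^2$.*

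*Proof.* Such a cone is a stable junction cone. If it were not flat, Theorem 4.4 would give $|\Sigma|>12\pi$, contrary to Lemma 5.1. □

**Theorem 5.3.** (Regularity) *Let $M$ be as in Section 2; for instance, let $M$ be the interface of a minimizing three-phase partition of $\Omega\subset R^n$. Then $S(M)$ is empty for $n\le4$ and locally finite for $n=5$. For $n\ge5$ it is countably $(n-5)$-rectifiable, and in particular has Hausdorff dimension at most $n-5$.*

*Proof.* By Theorem 2.1 we may assume $n\ge4$. Suppose that a tangent cone at $p\in M$ is invariant under translations in $n-4$ independent directions. Then it is a product $C\times R^{n-4}$, where $C\subset R^4$ is area-minimizing modulo 3. It is flat by Theorem 5.2, so $p$ is ordinary by Theorem 2.1.

Thus $S(M)$ is empty for $n=4$. For $n\ge5$ it is contained in the stratum of points at which every tangent cone has at most $n-5$ independent directions of translation invariance. This stratum has Hausdorff dimension at most $n-5$ [24] and is countably $(n-5)$-rectifiable [14].

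Let $n=5$, and suppose that points $p_j\in S(M)\setminus\{p\}$ converge to $p\in M$. Rescale about $p$ by the distance to $p_j$. A subsequence converges to a minimizing cone $C$, and the rescaled points converge to some $q\ne0$. The set $S(C)$ is invariant under dilations and has dimension zero, so $q$ is an ordinary point of $C$. Theorem 2.2, applied in a small ball about $q$, shows that $p_j$ is ordinary for large $j$. This is a contradiction. □

**Corollary 5.4.** *The interface of a minimizing three-phase partition of the whole space $R^4$ is empty or a translate of a flat cone.*

*Proof.* Suppose that the interface is not empty. Comparison with spheres bounds its area ratios, so it has a tangent cone at infinity. This cone is flat by Theorem 5.2. By Theorem 2.2, the interface has a point whose density equals the density at infinity. By the monotonicity formula it is a cone about that point, and Theorem 5.2 applies. □

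The first part of Theorem 4.4 does not restrict the number of phases, so it also applies to soap films. Recall that a closed set is *Almgren minimal* if no compactly supported Lipschitz deformation decreases its measure. We take such a set to be the support of its measure. Let $\mathbf T\subset R^3$ be the cone over the edges of a regular tetrahedron centered at the origin.

**Corollary 5.5.** *Let $C\subset R^4$ be a three-dimensional Almgren minimal cone of density at most $5/2$. Then either $C$ is flat, or it has a tangent cone congruent to $\mathbf T\times R$ at some non-zero point. In particular, the three smallest densities of three-dimensional Almgren minimal cones in $R^4$ are*

$$
1,\qquad\frac32,\qquad\frac3\pi\arccos\Big(-\frac13\Big)=1.82\ldots
$$

*Proof.* The cone $C$ is a stationary varifold of multiplicity one. A tangent cone at a non-zero point is the product of a line and a two-dimensional Almgren minimal cone in $R^3$; see [6]. By Taylor [21], the latter is a plane, $Y\times R$ or $\mathbf T$.

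If $\mathbf T$ never occurs, then $C$ is a junction cone by Theorem 2.2. It is stable and $|\Sigma|\le10\pi$, so it is flat by Theorem 4.4.

For the last assertion, note that the third number is the density of the minimal cone $\mathbf T\times R$, and that the density of a stationary cone is largest at its vertex. □

## 6. Extension to unequal tensions.

Let each face $F$ carry a tension $\sigma_F>0$, and replace area by the weighted area. We assume that the three tensions along each component of $\Gamma$ satisfy the strict triangle inequalities. A *weighted junction cone* is defined as in Definition 3.1, with the angle condition replaced by

$$
\sigma_1\tau_1+\sigma_2\tau_2+\sigma_3\tau_3=0. \tag{6.1}
$$

Stability now refers to the weighted area.

**Theorem 6.1.** *Let $C\subset R^4$ be a stable weighted junction cone. Assume one of the following.*

(i) *$R^4\setminus C$ has at most four components.*

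(ii) *$C$ is the interface of a three-phase partition, the tension of each face depends only on the two phases it separates, and $R^4\setminus C$ has at most five components.*

*Then $C$ is a hyperplane or the union of three half-hyperplanes with a common boundary plane.*

*Proof.* Weight every integral over a face or its boundary by the tension of that face. Call $\varphi$ admissible if $\sum_i\sigma_i\varphi_i=0$, and keep the definition of a matched field.

By (6.1), the relations (3.1) hold with weights. The angles are constant along each component of $\Gamma$, no two $\tau_i$ are parallel, and (6.1) is the only linear relation among the $\tau_i$ up to a factor. These are the only properties of the junction used in Section 3, Lemmas 4.1 and 4.2, and Theorem 4.3. So these results hold with the same constants, when every sum over the three sheets is weighted and "flat" means the conclusion of the present theorem.

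An element $c\in\mathcal K$ now defines the 2-cycle with coefficients $\sigma_Fc_F$, so (4.5) holds as well. If $C$ is not flat, it follows that $b_2(\Sigma)\ge4$.

In case (ii), if $\Gamma\neq\emptyset$, the triangle inequalities provide unit vectors $c_i\in R^2$ with $\sum_i\sigma_ic_i=0$. If $\Gamma=\emptyset$, any unit vectors will do. The proof of Theorem 4.4 then gives $b_2(\Sigma)\ge5$.

By Alexander duality, $S^3\setminus\Sigma$ has $b_2(\Sigma)+1$ components. This contradicts (i) and (ii), respectively. □

## 7. Concluding remark.

Theorem 5.2 fails in $R^8$, because the Simons cone is minimizing [3] and remains so when a third, empty phase is allowed. Our method does not decide the dimensions $5\le n\le7$. Lemma 4.1 depends on $\Gamma$ being a curve. In higher dimensions Bochner's formula involves the whole second fundamental form of the junction, while the second variation involves only its trace.

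Beyond regularity and stability, minimality entered the proof of Theorem 5.2 only through Lemma 5.1. We do not know whether a stable junction cone in $R^4$ of density greater than $5/2$ exists, nor whether the bounds on the number of components in Theorem 6.1 can be removed.
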